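# How long can noisy memory stay positive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first time $\tau$ at which the noisy memory $\int_{t-\delta}^tX\,dB$ of an adapted market process $X$ fails to be positive. Suppose that $|X|$ is bounded away from zero and that its $L^2$-norm over the first memory window is integrable. We prove that $P(\tau>T)\le Ce^{-\theta T/\delta}$, where $\theta\approx0.4604$ is given by an explicit formula, and that no larger constant works for all such markets. We also find the best constant when the lower bound on $|X|$ grows or decays exponentially. In these classes, the optimal rate for keeping two players' memories positive equals the rate for the shorter memory if and only if one span is an integer multiple of the other. Finally, a sequence of deterministic lower bounds for $X$ on successive windows is compatible with $P(\tau=\infty)>0$ exactly when it satisfies the Denjoy–Carleman condition.

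## 1 Introduction

This paper concerns the sign of the noisy memory
$$\Lambda(t)=\int_{t-\delta}^tX(s)\,dB(s)$$
of a market process $X$, where $B$ is a Brownian motion and $\delta>0$ is the memory span. Noisy memory was introduced by Dahl, Mohammed, Øksendal and Røse [7]. Dahl [6] used it in a game where two players have their own spans $\delta_1,\delta_2$. In the economic example of [6], the recursive utility of player $i$ contains $\ln\Lambda_i(t)$, which makes sense only while $\Lambda_i$ is positive. Since the market is controlled, it is natural to ask for how long a suitable market can keep the memory positive, and whether it can do so for both players.

When $X$ is constant, $\Lambda$ is the process of Slepian [15] and Shepp [14]. Its probability of staying positive until time $T$ decays at an exponential rate, see Li and Shao [12]. Noonan and Zhigljavsky [13] computed this rate numerically as $1.5972/\delta$. For further results, see Aurzada et al. [2] and the survey [3]. That theory is Gaussian, and does not cover integrands which react to the noise. Controlled variance is known to change the exponents in other martingale problems, see Gurel-Gurevich, Peres and Zeitouni [10] and Armstrong and Zeitouni [1]. We have found no earlier treatment of the present problem.

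We determine the optimal rate over all markets with $|X(t)|\ge ce^{gt}$ whose $L^2$-norm over the first window is integrable. For $g=0$ it is approximately $0.4604/\delta$. The bound is proved in Section 3 and its sharpness in Section 4. The main tool is a martingale built from the running maximum and minimum of $\int X\,dB$. Its construction is in the tradition of Azéma and Yor [4], and of the sharp inequalities of Dubins and Schwarz [9] and Dubins, Gilat and Meilijson [8].

In Section 5 we show that a second player with a longer span leaves the optimal rate unchanged precisely when $\delta_2/\delta_1$ is an integer. In Section 6 we find how fast a market must die out for its memory to be positive forever. Decay like $1/n!$ over the $n$th window is not fast enough, whereas $(n\ln^2n)^{-n}$ is. In Section 7 we return to the example of [6].

## 2 The problem

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. The filtration may also carry other noise, such as jumps. A *market* is a real progressively measurable process $X$ with $\int_0^tX^2ds<\infty$ a.s. for all $t$. This includes the solutions of the controlled equations in [6, 7]. Put
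$$M(t)=\int_0^tX\,dB,\qquad \Lambda(t)=M(t)-M(t-\delta)\quad(t\ge\delta),$$
$$\tau=\inf\{t\ge\delta:\Lambda(t)\le0\},\qquad Q_n=\Big(\int_{(n-1)\delta}^{n\delta}X^2dt\Big)^{1/2}.$$
For $g\in\mathbb R$, let $\mathcal X(g)$ be the class of markets such that $EQ_1<\infty$ and $|X(t)|\ge ce^{gt}$ for all $t$, for some constant $c>0$.

For $0<\gamma<1$, write $u=1-\gamma$ and $q=(1-u^2)^{1/u}$. Define
$$\rho=\rho(\gamma)=\frac{(1-q)^{1+u}-1+(1+u)q}{u\,q^{1+u}},\qquad \Theta(g)=\sup_{0<\gamma<1}\{\gamma g-\ln\rho(\gamma)\}.\tag{1}$$

**Remark 2.1.** Taylor expansion gives
$$\ln\rho=\gamma\ln\gamma+O(\gamma)\ \ (\gamma\to0),\qquad \ln\rho=u\ln u+O(u)\ \ (\gamma\to1).\tag{2}$$
Hence $\Theta(g)>0$, and the supremum is attained at an interior point where $(\ln\rho)'(\gamma)=g$. For example, $\rho(1/2)=(14\sqrt7-20)/27$. Numerical evaluation of (1) gives $\Theta(0)\approx0.4604$.

**Remark 2.2.** Brownian scaling changes $(\delta,g)$ into $(1,g\delta)$. We therefore take $\delta=1$ in all proofs.

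We write $E_n,P_n$ for conditioning on $\mathcal F_n$. The letters $c,C$ denote positive constants which may change from line to line.

For $n\ge1$, let $m_n$ and $S_n$ be the minimum and maximum of $M$ on $[n-1,n]$. Let $t_n$ be the last time in this window at which $M=S_n$. Set
$$G_n=S_n-m_n,\quad A_n=M(n)-m_n,\quad z_n=S_n-M(n),\quad k_n=S_n-\min_{[n-1,t_n]}M.$$
On $\{\tau>n\}$ we have $M(n)>M(n-1)$. Therefore $z_n<k_n\le G_n$, and $\pi_n:=1-z_n/k_n>0$.

Let $\sigma_n=\inf\{t\ge n:M(t)=S_n\}$. On $\{\tau>n\}$ we have $M(t)\ge M(t-1)$ for $n\le t\le\tau$. Using this first at $t=t_n+1$, if that time is at most $\tau$, and then at earlier times, we get
$$\sigma_n\wedge\tau\le t_n+1\le n+1,\qquad S_n-k_n\le M\le S_n\ \text{ on }[n,\sigma_n\wedge\tau].\tag{3}$$
Similarly,
$$M\ge m_n\ \text{ on }[n,\tau\wedge(n+1)],\qquad m_{n+1}>m_n\ \text{ on }\{\tau>n+1\}.\tag{4}$$

## 3 Upper bound for the lifetime of the noisy memory

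The following inequality says that a market whose memory stays positive must shrink geometrically in the $\gamma$th mean.

**Theorem 3.1.** *For every market $X$, every $0<\gamma<1$ and every $n\ge1$,*
$$E[Q_n^\gamma;\ \tau>n\delta]\le C_\gamma\,\rho(\gamma)^n\,E[Q_1^\gamma].\tag{5}$$
*Consequently, for each $X\in\mathcal X(g)$ there is a constant $C$ such that*
$$P(\tau>T)\le C\exp\big(-\Theta(g\delta)\,T/\delta\big),\qquad T\ge0.$$

The proof needs some auxiliary functions. Let $v\in C^1[0,1]$ be given by $v(x)=x^\gamma$ on $[q,1]$ and
$$v'(x)=\gamma\Big(\frac{1-q}{q}\Big)^{1+u}\frac{x}{(1-x)^{1+u}}\quad\text{on }[0,q].$$
Integration gives $v(0)=\rho$. On $(0,q)$ we have $0<v'(x)<\gamma x^{-u}$. Hence $\max(\rho,x^\gamma)\le v(x)\le1$ and $0<\rho<1$.

Put $h(x)=\int_x^1v'(y)y^{-1}dy-1$. This is a strictly decreasing $C^1$ function on $[0,1]$, and
$$\gamma v+(1-x)v'+h=-u^{-1}(1-q^ux^{-u})^+.\tag{6}$$
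On $[q,1]$, (6) is a direct computation using $q^u=\gamma(1+u)$. On $(0,q)$ the left side has derivative $(1-x)v''-(u+1/x)v'=0$, so (6) holds there too. In particular, $h(0)=-\gamma\rho$. Since $(v+xh)'=h$,
$$v(x)+xh(x)=\rho(1-\gamma x)-\chi(x),\qquad \chi(x):=\int_0^x(h(0)-h(y))\,dy,\tag{7}$$
and $\chi$ is positive and increasing on $(0,1]$.

For $0\le r\le D$ and $D>0$, define
$$V(r,D)=D^\gamma v(r/D),\quad H(r,D)=D^{-u}h(r/D),\quad \Delta(r,D)=u^{-1}(D^{-u}-q^ur^{-u})^+,$$
with $\Delta(0,D)=0$. The definition of $h$, equation (6) and integration by parts give, respectively,
$$V_r+rH_r=0,\qquad V_r+V_D+H+\Delta=0,\qquad V+rH=r\int_r^D\frac{V(y,D)}{y^2}dy.\tag{8}$$
The bounds on $v$ and $v'$ also give $V_D\ge0$, with strict inequality for $r<qD$.

Finally, for $0<k\le G$ put
$$\Phi(z,k,G)=z\int_z^k\frac{V(y,G)}{y^2}dy,\qquad \Psi(z,k,G)=G^\gamma\Big(1-\frac zk+\frac{uz}G\Big).$$
We set $\Phi=\rho G^\gamma$ for $z=0$, and $\Phi=0$ for $z>k$. For $0\le z\le k$,
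$$\rho(1-z/k)G^\gamma\le\Phi\le(1-z/k)G^\gamma,\qquad \Phi\le\big(\rho-\chi(z/G)\big)\Psi.\tag{9}$$
The first pair of inequalities follows from $\rho\le v\le1$. For the last, take $G=1$. By (7) and (8),
$$\Phi=v(z)+zh(z)-z\int_k^1\frac{v(y)}{y^2}dy\le\rho(1-\gamma z)-\chi(z)-\rho z\Big(\frac1k-1\Big)=\rho\Psi-\chi(z),$$
and $\Psi\le1$.

**Lemma 3.2.** *Let $Y$ be a continuous local martingale on $[t_0,\infty)$. Let $s_0,k_0,F$ be $\mathcal F_{t_0}$-measurable, with $0\le s_0-Y(t_0)<k_0\le F$. Put*
$$S(t)=s_0\vee\max_{[t_0,t]}Y,\quad I(t)=\min_{[t_0,t]}Y,\quad z=S-Y,\quad r=S-I,\quad D=S-s_0+F.$$
*Let $\sigma$ be the first zero of $z$. For $t\ge\sigma$, let $k(t)$ be the value of $r$ at the last zero of $z$ in $[t_0,t]$. Define*
$$N=V(r,D)+z\,\big(H(r,D)+\xi\big),\qquad \xi(t)=\begin{cases}-\int_{k_0}^FV(y,F)y^{-2}dy,&t<\sigma,\\ \Delta(k(t),D(t)),&t\ge\sigma.\end{cases}$$
*Let $\nu$ be a stopping time such that $r\le D$ on $[t_0,\nu]$ and $r\le k_0$ on $[t_0,\sigma\wedge\nu]$. Then $N$, stopped at $\nu$, is a nonnegative local martingale starting at $\Phi(z(t_0),k_0,F)$. On $[\sigma,\nu]$ we have $N\ge r^\gamma$ when $z=0$, and $N\ge\Psi(z,k,r)$ when $k>0$.*

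*Proof.* The process $\xi$ is adapted, right-continuous and of finite variation. It is constant on each component of $\{z>0\}$, so $z\,d\xi=0$. The measure $dS=dD$ is carried by $\{z=0\}$, where $\xi=\Delta(r,D)$. The measure $dI$ is carried by $\{z=r\}$. The product rule and (8) therefore give
$$dN=(V_r+V_D+H+\Delta)\,dS-(V_r+rH_r)\,dI-(H+\xi_-)\,dY=-(H+\xi_-)\,dY.$$
The initial value follows from (8), because $r(t_0)=z(t_0)$.

With $r,D,k,\xi$ frozen, both $N$ and $\Psi(z,k,r)$ are affine in $z\in[0,r]$. It is therefore enough to check the inequalities at the endpoints. At $z=0$ we have $N=V\ge r^\gamma$. At $z=r>0$,
$$N=r\Big(\int_r^DV(y,D)y^{-2}dy+\xi\Big).$$
This is nonnegative before $\sigma$, because then $D=F$ and $r\le k_0$. It is nonnegative afterwards because $\xi\ge0$.

Now let $t\ge\sigma$ and $k>0$. Use $V(y,D)\ge y^\gamma$, $\xi\ge(D^{-u}-q^uk^{-u})/u$, the inequality $x^u\le1+u(x-1)$, and $r\ge k$. The value at $z=r$ is then at least
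$$\frac{r^\gamma}u\Big(1-(1-u^2)\Big(\frac rk\Big)^u\Big)\ge r^\gamma\Big(u-(1-u^2)\Big(\frac rk-1\Big)\Big)\ge r^\gamma\Big(1+u-\frac rk\Big)=\Psi(r,k,r).\qquad\square$$

*Proof of Theorem 3.1.* Work on $\{\tau>n\}$, and write $\Phi_n,\Psi_n$ for the values of $\Phi,\Psi$ at $(z_n,k_n,G_n)$. We claim that for every $\mathcal F_n$-measurable $F\in(0,G_n]$,
$$E_n[\Psi_{n+1};\ \tau>n+1,\ m_{n+1}>S_n-F]\le\Phi(z_n,k_n\wedge F,F).\tag{10}$$

If $z_n\ge F$, the event is empty. Otherwise, apply Lemma 3.2 with $Y=M$, $t_0=n$, $s_0=S_n$ and $k_0=k_n\wedge F$. Let $\nu$ be the minimum of $n+1$, $\tau$ and the first time after $n$ at which $M=S_n-F$. The assumptions of the lemma hold by (3).

On the event in (10) we have $\sigma\le\nu=n+1$, and the triple $(z,k,r)$ at time $n+1$ equals $(z_{n+1},k_{n+1},G_{n+1})$. Since a nonnegative local martingale is a supermartingale, (10) follows. Taking $F=G_n$ and using (4) and (9), we obtain
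$$E_n[\Phi_{n+1};\ \tau>n+1]\le\rho\,\Phi_n.\tag{11}$$

It remains to compare $Q_{n+1}$ with $\Phi_n$. By (3) and optional stopping,
$$P_n(\sigma_n\le\tau)\le\pi_n,\qquad E_n\int_n^{\sigma_n\wedge\tau}X^2dt\le z_n(k_n-z_n)\le\pi_nG_n^2.$$
Hölder's inequality gives
$$E_n\Big[\Big(\int_n^{\sigma_n}X^2dt\Big)^{\gamma/2};\ \sigma_n\le\tau\Big]\le\pi_nG_n^\gamma.$$

On $\{\sigma_n\le\tau\}$, the process $M-m_n$ is a nonnegative local martingale on $[\sigma_n,\tau\wedge(n+1)]$ starting at $G_n$. Its maximum exceeds $yG_n$ with conditional probability at most $1/y$. In particular,
$$P_n(G_{n+1}>yG_n,\ \tau>n+1)\le\pi_n\min(1,1/y),\qquad y>0.\tag{12}$$
The $\gamma$th conditional moment of this maximum is at most $G_n^\gamma/u$. By the Burkholder–Davis–Gundy inequality, the interval $[\sigma_n,n+1]$ therefore also contributes at most $C\pi_nG_n^\gamma$. Using (9),
$$E_n[Q_{n+1}^\gamma;\ \tau>n+1]\le C\pi_nG_n^\gamma\le C\Phi_n.\tag{13}$$

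Moreover, $E[\Phi_1;\tau>1]\le EG_1^\gamma\le C\,EQ_1^\gamma$. Iterating (11) and applying (13) proves (5). If $X\in\mathcal X(g)$, then $Q_n\ge ce^{gn}$, and the last assertion follows by taking the maximizing $\gamma$ in (1). $\square$

## 4 Sharpness of the upper bound

We now construct nearly optimal markets. They solve a controlled equation of the type considered in [6]. The building block is the following stopping rule.

Let $W$ be a standard Brownian motion with running maximum $S$ and running minimum $I$, and let $\zeta$ be its hitting time of $-1$. Put
$$\eta=\inf\{t:\ W=S,\ S-I\ge q(S+1)\},\qquad R=(S(\eta)-I(\eta))\mathbf 1_{\{\eta<\zeta\}}.$$
Since $S-I\ge S$, we have $S(\eta)\le q/(1-q)$. Hence $q\le R\le1/(1-q)$ whenever $R>0$.

**Lemma 4.1.** *We have $ER^\gamma=\rho(\gamma)$ and $E[R^\gamma\ln R]=\rho'(\gamma)$. The function $\ln\rho$ is convex.*

*Proof.* Apply Lemma 3.2 to $W$, with $t_0=s_0=0$, $k_0=F=1$ and $\nu=\eta\wedge\zeta$. If we use the functions belonging to an arbitrary exponent $\beta\in(0,1)$, we get $ER^\beta\le\rho(\beta)$.

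For $\beta=\gamma$ we have $k<qD$ before $\eta$, so $N=V+zH$ up to $\nu$. This process is bounded. It ends at $R^\gamma$ if $\eta<\zeta$, and at $D^\gamma(v(1)+h(1))=0$ otherwise. Thus $ER^\gamma=\rho(\gamma)$.

The smooth function $\beta\mapsto\rho(\beta)-ER^\beta$ therefore has a minimum at $\gamma$, which gives the second identity. Finally, $\ln\rho$ is the pointwise maximum of the convex functions $\beta\mapsto\ln ER^\beta$ as the stopping rule varies. $\square$

**Theorem 4.2.** *Let $g\in\mathbb R$ and $\varepsilon>0$. There are a constant $K$ and a bounded process $\alpha$, progressively measurable for the filtration of $B$, such that the solution of*
$$dX(t)=\alpha(t)X(t)\,dt,\qquad X(0)=1,$$
*satisfies $K^{-1}e^{gt}\le X(t)\le Ke^{gt}$ and*
$$P(\tau>T)\ge K^{-1}\exp\big(-(\Theta(g\delta)/\delta+\varepsilon)T\big),\qquad T\ge0.$$
*Moreover, for each $\gamma$, the number $\rho(\gamma)$ in (5) cannot be replaced by a smaller one.*

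*Proof.* For an integer $L\ge2$, let $\mathcal O$ be the open set of functions $f\in C[0,L]$ such that

- (a) $f(t)>f(t-1)$ on $[1,L]$;
- (b) $f>-1$ on $[0,\frac12]$, and $f>\varepsilon/2$ on $[\frac12,1]$;
- (c) $f-f(L)<-e^{gL}$ on $[L-1,L-\frac12]$, and $f-f(L)<\frac\varepsilon2e^{gL}$ on $[L-\frac12,L]$.

Conditions (b) and (c) will allow us to join independent copies.

*Step 1: an unbounded market on $[0,L]$.* Choose a maximizer $\gamma$ for $\Theta(g+\varepsilon)$, so that $(\ln\rho)'(\gamma)=g+\varepsilon$. We play $L$ rounds, with $X=0$ between rounds and after any failure. Round $j$ takes place in an $\mathcal F_{j-1}$-measurable interval $J_j=[a,b]\subset[j-1,j-\frac12]$. It starts at a level $x_{j-1}$ and has a scale $\lambda_{j-1}$. Initially $J_1=[0,\frac12]$, $x_0=0$ and $\lambda_0=1$.

During the round, put $X(t)=\lambda_{j-1}(b-t)^{-1/2}$. Then
$$M(t)=x_{j-1}+\lambda_{j-1}W\Big(\ln\frac{b-a}{b-t}\Big),$$
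where $W$ is a Brownian motion independent of $\mathcal F_{j-1}$. Run $W$ until $\eta$, and then until it reaches $W(\eta)+\varepsilon(W(\eta)+1)$. If it hits $-1$ first, stop and declare failure. The round ends before $b$ almost surely. Given $\eta<\zeta$ and the path up to $\eta$, its second part succeeds with probability $1/(1+\varepsilon)$.

On success, let $x_j$ be the final value of $M$, and put $\lambda_j=\lambda_{j-1}R$. Then $x_j\ge x_{j-1}+\varepsilon\lambda_{j-1}$, and the level $x_j$ is first reached at the end of the round. Also, the minimum of $M$ in this round is strictly below $x_j-\lambda_j$. Take the first nondegenerate closed rational interval in $J_j$, in a fixed enumeration, on which $M<x_j-\lambda_j$. Let $J_{j+1}$ be its translate by $1$.

After round $L$, play a final round in $[L-\frac12,L]$. Use the same time change, and stop when $M$ reaches $x_{L-1}$ (failure) or $x_L+2e^{gL}$ (success).

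Suppose that all rounds succeed. We check (a).

- If $t\in J_j$ with $j\ge2$, then $M(t)>x_{j-1}-\lambda_{j-1}>M(t-1)$.
- If $t$ lies between $J_j$ and $J_{j+1}$, then $M(t)=x_j$, while round $j$ has not ended by time $t-1$. So $M(t-1)<x_j$.
- If $t$ lies after $J_L$, then $M(t)>x_{L-1}\ge M(t-1)$.

Conditions (b) and (c) are immediate from the construction. Thus $M\in\mathcal O$.

*Step 2: the probability of success.* Tilt the law of $R$ by the density $R^\gamma/\rho$. Under the tilted law, $\ln R$ is bounded and has mean $g+\varepsilon$, by Lemma 4.1. For large $L$, the law of large numbers shows that a product of $L$ independent copies lies in $[e^{gL}/(1-q),\,e^{(g+2\varepsilon)L}]$ with tilted probability at least $1/2$.

Now undo the tilt. The first $L$ rounds succeed and give $\lambda_{L-1}\ge e^{gL}$ with probability at least
$$\tfrac12(1+\varepsilon)^{-L}\rho^Le^{-\gamma(g+2\varepsilon)L}\ge\tfrac12e^{-L(\Theta(g)+3\varepsilon)}.$$
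Here we used $\Theta(g+\varepsilon)\le\Theta(g)+\varepsilon$. On this event the final round succeeds with conditional probability at least $\varepsilon/(2+\varepsilon)$. We may thus fix $L$ such that
$$P(M\in\mathcal O)>e^{-L(\Theta(g)+4\varepsilon)}.\tag{14}$$

*Step 3: smoothing and repetition.* Almost sure convergence of integrands in $L^2[0,L]$ implies uniform convergence in probability of their Itô integrals. Since $\mathcal O$ is open, (14) survives sufficiently good approximations of $X$.

First replace $X$ by $(X\wedge l)\vee l^{-1}$ with $l$ large. Next, for small $w>0$, replace $\ln X(t)$ on $[0,L-w]$ by $w^{-1}\int_{(t-w)^+}^t\ln X\,ds$. On $[L-w,L]$, interpolate linearly to the value $gL$. The new $\ln X$ is adapted and Lipschitz with a deterministic constant. It equals $0$ at time $0$ and $gL$ at time $L$.

Repeat this process on each interval $[jL,(j+1)L]$, using the Brownian increments there and multiplying by $e^{gjL}$. The resulting market has the required form. The paths
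$$f_j=e^{-gjL}\big(M(jL+\cdot)-M(jL)\big)$$
are independent and identically distributed. If $f_0,\dots,f_{j-1}\in\mathcal O$, then $\tau>jL$: condition (a) applies inside the blocks, and (b) and (c) apply across their boundaries. By (14), this gives the lower bound with $4\varepsilon$ in place of $\varepsilon$, which suffices.

For the last assertion, fix $\gamma$ and take $g=(\ln\rho)'(\gamma)$. By convexity, $\Theta(g)=\gamma g-\ln\rho(\gamma)$. The market just constructed then satisfies $E[Q_n^\gamma;\tau>n]\ge c(\rho(\gamma)e^{-\varepsilon})^n$. $\square$

## 5 Two players with different memory spans

Let the players have spans $\delta_1\le\delta_2$ and corresponding lifetimes $\tau_1,\tau_2$. Put $\bar\tau=\tau_1\wedge\tau_2$, and define $Q_n$ and $\mathcal X(g)$ using $\delta_1$. The optimal joint rate is
$$\theta(g;\delta_1,\delta_2)=\inf_{X\in\mathcal X(g)}\ \liminf_{T\to\infty}\ -\frac1T\ln P(\bar\tau>T).$$

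**Theorem 5.1.** *For every $g\in\mathbb R$ we have $\theta(g;\delta_1,\delta_2)\ge\Theta(g\delta_1)/\delta_1$. Equality holds if and only if $\delta_2/\delta_1$ is an integer.*

The idea is that a nearly optimal market must sometimes return close to the minimum of an earlier window. If the ratio is not an integer, this requires that minimum to have been nearly attained at two separated times, which is unlikely.

*Proof.* Take $\delta_1=1$, $\delta_2=d$ and $\tau=\tau_1$. If $d$ is an integer, then $\Lambda_2(t)=\sum_{i=0}^{d-1}\Lambda_1(t-i)$. So $\bar\tau=\tau$, and Theorems 3.1 and 4.2 give equality.

Now let $\beta=\operatorname{dist}(d,\mathbb Z)>0$, and let $\gamma$ be a maximizer for $\Theta(g)$. On $\{\tau>n\}$, define for $U\in\mathcal F_{n+1}$
$$\tilde P_n(U)=\frac{E_n[\Phi_{n+1};\ U,\ \tau>n+1]}{\rho\,\Phi_n}.$$
By (11), its total mass is at most one. We need three estimates, with constants depending only on $\gamma$ and $d$ unless indicated.

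*Estimate 1.* By (9) and (12), for $K\ge1$ and $y>0$,
$$\tilde P_n(G_{n+1}>KG_n)\le CK^{-u},\qquad \tilde P_n(\pi_{n+1}<y)\le Cy.\tag{15}$$

*Estimate 2.* Let $Z_n=\{z_n>qG_n/4\}$ and $c_1=\chi(q/4)/\rho\in(0,1)$. By (9), $\Phi_{n+1}\le(1-c_1)\rho\Psi_{n+1}$ on $Z_{n+1}$. Hence (10) gives
$$\tilde P_n(Z_{n+1})\le1-c_1.\tag{16}$$
We claim also that for $0<\varepsilon\le1/2$, on the complement of $Z_n$,
$$\tilde P_n\big(Z_{n+1}\cup\{m_{n+1}>m_n+\varepsilon G_n\}\big)\le1-c(\varepsilon),\qquad c(\varepsilon)>0.\tag{17}$$

Put $F=(1-\varepsilon)G_n$. Since $V_D>0$ for $r<qD$, homogeneity and compactness give $c_2=c_2(\varepsilon)>0$ such that
$$V(y,G_n)-V(y,F)\ge2c_2G_n^\gamma\qquad\text{for }0\le y\le qG_n/2.$$
In the integrals defining $\Phi$, use this bound on $[z_n,k_n\wedge2z_n]$ and use $V_D\ge0$ elsewhere. This gives
$$\Phi_n-\Phi(z_n,k_n\wedge F,F)\ge2c_2G_n^\gamma\min(\pi_n,\tfrac12)\ge c_2\Phi_n,$$
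and the case $z_n=0$ follows by continuity. With $U=\{m_{n+1}>S_n-F\}$, we have
$$\Phi_{n+1}\mathbf 1_{Z_{n+1}\cup U}\le\rho\Psi_{n+1}(1-c_1+c_1\mathbf 1_U).$$
Two applications of (10) now give (17) with $c(\varepsilon)=c_1c_2$.

*Estimate 3.* Define
$$\bar m_{n+1}=\min\{M(s)\vee M(s'):\ s,s'\in[n,n+1],\ s'-s\ge\beta\}.$$
We claim that
$$\tilde P_n(\bar m_{n+1}<m_{n+1}+\varepsilon G_n)\le C\varepsilon^\gamma/\pi_n.\tag{18}$$

On this event, some grid point $t\in n+\beta\mathbb Z$ lies between two minimizing times $s,s'$. Write $I(t)=\min_{[n,t]}M$. During $[t,n+1]$, the path gets below $I(t)+\varepsilon G_n$, and yet $m_{n+1}>I(t)-\varepsilon G_n$.

Fix the grid point $t$. Start $M-I(t)+\varepsilon G_n$ at the first time in $[t,\infty)$ when it is at most $2\varepsilon G_n$, and stop it at zero. This is a nonnegative local martingale. On the event just described, its value at time $n+1$ is at least $A_{n+1}$. Summing over the grid gives
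$$E_n[A_{n+1};\ \bar m_{n+1}<m_{n+1}+\varepsilon G_n]\le2(1+1/\beta)\,\varepsilon G_n.$$
By (9), $\Phi_{n+1}\le(A_{n+1}/G_{n+1})G_{n+1}^\gamma\le A_{n+1}^\gamma$. So (18) follows from Jensen's inequality and the lower bound in (9).

*The second player's constraint.* Fix $n$ and put $L=\lceil d\rceil+3$. Suppose that $\bar\tau>n+L$, and let $t\in[n+L-1,n+L]$. There are positive integers $a,a'$ such that $t-a$ and $t-d-a'$ both lie in $[n+1,n+2)$. These points are at least $\beta$ apart, and $M(t)$ exceeds the value of $M$ at each of them. Therefore
$$m_{n+L}>\bar m_{n+2}\qquad\text{on }\{\bar\tau>n+L\}.\tag{19}$$

*Combining the estimates.* Define events $U_i\in\mathcal F_{n+i}$, $1\le i\le L$, by
$$U_1=\{\pi_{n+1}<y\},$$
$$U_2=Z_{n+2}\cup\{G_{n+2}>K_2G_{n+1}\}\cup\{\bar m_{n+2}<m_{n+2}+\varepsilon G_{n+1}\},$$
$$U_{i+1}=Z_{n+i+1}\cup\{G_{n+i+1}>K_{i+1}G_{n+i}\}\cup\{m_{n+i+1}>m_{n+i}+\tfrac12\varepsilon_iG_{n+i}\}\quad(i\ge2),$$
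where $\varepsilon_2=\varepsilon/K_2$ and $\varepsilon_{i+1}=\varepsilon_i/(2K_{i+1})$.

Choose first $y$ small, then $K_2$ large and $\varepsilon$ small, and then $K_3,\dots,K_L$ large in turn. By (15)–(18), there is $c\in(0,1)$, independent of $n$ and $X$, such that for $0\le i<L$,
$$\tilde P_{n+i}(U_{i+1})\le1-c\quad\text{outside }U_1\cup\dots\cup U_i.$$
If no $U_i$ occurs, induction gives $\bar m_{n+2}-m_{n+i}\ge\varepsilon_iG_{n+i}$ for $2\le i\le L$. By (19), this is impossible on $\{\bar\tau>n+L\}$.

On $\{\tau>n+i\}$, put
$$w_i=\rho^{i-L}\Phi_{n+i}^{-1}E_{n+i}[\Phi_{n+L};\ \bar\tau>n+L].$$
Then $0\le w_i\le1$ and $w_i=\int w_{i+1}\,d\tilde P_{n+i}$. Also, $w_L=0$ outside $U_1\cup\dots\cup U_L$. Backward induction gives $w_i\le1-c^{L-i}$ outside $U_1\cup\dots\cup U_i$. The case $i=0$ yields
$$E[\Phi_{n+L};\ \bar\tau>n+L]\le(1-c^L)\rho^L\,E[\Phi_n;\ \bar\tau>n].$$
Together with (13), this proves (5) for $\bar\tau$, with $\rho$ replaced by $\rho(1-c^L)^{1/L}$. Hence
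$$\theta(g;1,d)\ge\Theta(g)-L^{-1}\ln(1-c^L)>\Theta(g).\qquad\square$$

## 6 Noisy memory which stays positive forever

Since $\Theta(g)>0$ for every $g$, no exponential decay of the market is fast enough to give $P(\tau=\infty)>0$. We now find the exact threshold. Call a nonnegative sequence $(\ell_n)_{n\ge1}$ a *Carleman sequence* if
$$\sum_{n\ge1}\ \sup_{j\ge n}\ell_j^{1/j}<\infty.\tag{20}$$
For positive $\ell_n$, this is the Denjoy–Carleman condition for the class with derivative bounds $1/\ell_n$ to be non-quasi-analytic, see Hörmander [11, Section 1.3].

Condition (20) holds if and only if there is a positive summable sequence $(a_n)$ with $\ell_n\le a_1\cdots a_n$ for all large $n$. In one direction, take $a_n=2^{-n}+\sup_{j\ge n}\ell_j^{1/j}$. In the other, rearrange $(a_n)$ in decreasing order. The geometric means $(a_1\cdots a_n)^{1/n}$ then decrease, and they are summable by Carleman's inequality $\sum(a_1\cdots a_n)^{1/n}\le e\sum a_n$. In particular, (20) is unaffected by shifting the index or multiplying by $C^n$.

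**Theorem 6.1.**

*(i) Let $X$ be any market. Almost surely, either $\Lambda$ has arbitrarily large zeros or $(Q_n)$ is a Carleman sequence.*

*(ii) Let $(\ell_n)$ be a positive Carleman sequence and let $0<\varepsilon<1$. There is a bounded market, adapted to the filtration of $B$, with $X\ge\ell_n$ on $[(n-1)\delta,n\delta)$ for every $n$, such that*
$$P\big(M(t)>M(s)\text{ whenever }s\ge0,\ t\ge s+\delta\big)\ge1-\varepsilon.$$

The market in (ii) serves all spans of length at least $\delta$ simultaneously. So, in contrast to Theorem 5.1, the ratio of the two spans plays no role here.

*Proof.* (i) By considering $\pm X(n_0+\cdot)$ for integers $n_0\ge0$, it suffices to prove that $(Q_n)$ is a Carleman sequence a.s. on $\{\tau=\infty\}$. Put
$$p_n=P_n(n<\tau\le n+1),\qquad a_n=p_n+2^{-n}.$$
Since $E\sum p_n\le1$, the sequence $(a_n)$ is a.s. summable.

On $\{\tau>n\}$, let $Y(t)=M(t\wedge\tau)-M(n)$ for $n\le t\le n+1$. By (4), $Y\ge-A_n$, so $Y$ is a supermartingale given $\mathcal F_n$. Also, $Y(n+1)>0$ on $\{\tau>n+1\}$. Hence
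$$E_n[Y(n+1)^+]\le E_n[Y(n+1)^-]\le p_nA_n.$$
On $\{\tau>n+1\}$ we have $A_{n+1}=Y(n+1)+\max Y^-$. Markov's inequality, and Doob's inequality for the conditionally bounded submartingale $Y^-$, give
$$P_n(A_{n+1}>y\,a_nA_n,\ \tau>n+1)\le4/y.$$
Integrating this bound and iterating,
$$E\Big[\Big(\frac{A_{n+1}}{A_1a_1\cdots a_n}\Big)^{1/2};\ \tau>n+1\Big]\le4^n.$$
By the Borel–Cantelli lemma, $A_{n+1}\le25^nA_1a_1\cdots a_n$ for all large $n$, a.s. on $\{\tau=\infty\}$.

After time $1$, the local martingale $M(\cdot\wedge\tau)$ is bounded below by $m_1$, so it converges. On $\{\tau=\infty\}$ we have $M(t)<M(t+1)<\dots<M(\infty)$ for every $t$. Since $a_n\to0$, for all large $n$,
$$G_{n+1}\le M(\infty)-m_{n+1}\le\sum_{j\ge n}A_{j+1}\le y_n:=26^na_1\cdots a_n.$$

The variable $y_n$ is $\mathcal F_n$-measurable. Stopping $M-M(n)$ at $\pm2y_n$ and using Markov's inequality for the quadratic variation, we get
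$$P(G_{n+1}\le y_n,\ Q_{n+1}>ny_n)\le4/n^2.$$
Thus $Q_{n+1}\le n\,26^na_1\cdots a_n$ for all large $n$, a.s. on $\{\tau=\infty\}$. This proves (i).

(ii) Put $b_n=\sup_{j\ge n}\ell_j^{1/j}$. Then $\ell_n\le b_1\cdots b_n$, and $\sum_{j\ge n}\ell_j^2\le C(b_1\cdots b_n)^2$ because $b_n\to0$. Choose positive $a_n$ with $\sum a_n\le\varepsilon/6$ and $a_{n+1}=2b_n$ for all large $n$. For a constant $h_0>0$, set $h_n=h_0a_1\cdots a_n$. This sequence decreases, and $h_{n+1}\ge ch_02^nb_1\cdots b_n$.

We take $X=X^0+X^1$, and write $M^0,M^1$ for the corresponding integrals. Let $X^0=\ell_n$ on $[n-1,n)$, and let $O_j$ be the oscillation of $M^0$ on $[(j-2)^+,\infty)$. Doob's inequality gives $P(O_j\ge h_j/2)\le Ch_0^{-2}4^{-j}$. Fix $h_0$ so large that these probabilities sum to at most $\varepsilon/3$.

Let $J_n=[n-1+2^{-n},\,n-1+2^{1-n}]$. From the start of $J_n$, put $X^1=K$ until $M^1$ has risen by $h_n$, or has fallen by $h_{n-1}/2$, or $J_n$ ends. Put $X^1=0$ at all other times. By the formulas for Brownian exit probabilities and mean exit times, the probability that the rise is not achieved is at most
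$$2a_n+2^nh_nh_{n-1}/(2K^2).$$
For a large constant $K$, these probabilities sum to at most $2\varepsilon/3$.

Suppose that every rise is achieved and that $O_j<h_j/2$ for all $j$. Let $t\ge s+1$, and let $J_j$ be the first interval which starts at or after $s$. Then $s\ge(j-2)^+$, and $J_j$ has ended by time $t$. Consequently,
$$M^1(s)\le h_1+\dots+h_{j-1},\qquad M^1(t)\ge h_1+\dots+h_j-h_j/2.$$
It follows that $M(t)-M(s)\ge h_j/2-O_j>0$. $\square$

## 7 Recursive utility with logarithmic noisy memory

In [6, Section 6], the generator of the recursive utility of player $i$ contains the term $\kappa_i(t)\ln\Lambda_i(t)$. The term does not reappear in the Hamiltonians of that section. Part (i) below shows that no control makes $\ln\Lambda_i$ almost surely well defined on $[\delta_i,2\delta_i]$, unless the market vanishes there. One remedy is to stop the game at $\bar\tau$. Part (ii) shows that, under a mild condition, the length of the stopped game has an exponential tail.

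**Proposition 7.1.**

*(i) If $P(Q_2>0)>0$, then with positive probability $\Lambda$ is negative on a subinterval of $[\delta,2\delta]$.*

*(ii) If $EQ_1<\infty$ and $E[Q_n^{-1}]\le e^{bn}$ for some constant $b$ and all $n$, then $Ee^{a\tau}<\infty$ for some $a>0$.*

*Proof.* (i) Otherwise $M\ge m_1$ on $[1,2]$, so $M$ is a supermartingale there, given $\mathcal F_1$. Since also $M(2)\ge M(1)$, we get $M(2)=M(1)$ a.s. The supermartingale inequalities then force $M(t)=M(1)$ on $[1,2]$, and so $Q_2=0$ a.s.

(ii) Split according to whether $Q_n<e^{-(b+1)n}$. By (5),
$$P(\tau>n)\le e^{-n}+C\big(\rho(\gamma)e^{\gamma(b+1)}\big)^n.$$
By (2), $\rho(\gamma)e^{\gamma(b+1)}<1$ when $\gamma$ is small. $\square$

Part (ii) applies to the market of [6, Section 6],
$$dX(t)=X(t^-)\Big[(\mu-c_1-c_2)\,dt+\sigma\,dB+\int_{\mathbb R}\varphi(t,\zeta)\,\tilde N(dt,d\zeta)\Big],\qquad X(0)>0,$$
under the following assumptions. The coefficients $\mu,\sigma$ and the consumption rates $c_1,c_2$ are bounded. The function $1+\varphi$ is bounded below by a positive constant, and $\int\varphi^2d\nu$ is bounded, where $\nu$ is the Lévy measure. Indeed, Itô's formula and Gronwall's inequality then give $E[X(t)^2+X(t)^{-1}]\le Ce^{Ct}$, while Jensen's inequality gives $Q_n^{-1}\le\int_{n-1}^nX^{-1}dt$.

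## 8 Conclusion

We have found the optimal exponential rate for keeping the noisy memory positive in each class $\mathcal X(g)$. A second player leaves this rate unchanged exactly when the longer span is a multiple of the shorter one. Positivity for all time is governed by the Denjoy–Carleman condition.

We have not computed the joint rate when the ratio of the spans is not an integer. Also, the nearly optimal markets of Theorem 4.2 use controls of both signs, so we do not claim that the rate is sharp when the players can only consume.
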